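# A short proof of a corrected weak convergence theorem for quasi-monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Salahuddin, Wang and Liu stated that the extragradient method in a Hilbert space converges weakly to a solution whenever the operator is semistrictly quasi-monotone, sequentially weakly continuous and Lipschitz. We show that this is false, even on a closed disc in the plane, and give a short proof of a corrected statement. For a quasi-monotone operator, with the same continuity assumptions and step sizes, the iterates converge weakly to a solution provided that the dual problem is solvable and at most countably many solutions are not dual solutions. Neither proviso can be dropped. For a semistrictly quasi-monotone operator, the first can be replaced by boundedness of the iterates, which is necessary for convergence.

**MSC:** 47J20; 47J25; 49J40

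**Keywords:** Variational inequality; Extragradient method; Quasi-monotonicity; Weak convergence; Counterexample

## 1 Introduction

Variational inequalities give a common form to optimality conditions, complementarity problems and equilibrium models. A basic method for solving them is Korpelevich's extragradient method [5], designed for monotone Lipschitz operators. Vuong [12] proved its weak convergence in Hilbert spaces for solvable problems with a pseudo-monotone, Lipschitz and sequentially weakly continuous operator. Chang, Salahuddin, Wang and Liu [2, Theorem 3.4] asserted the same conclusion with semistrict quasi-monotonicity in place of pseudo-monotonicity, and with no solvability assumption.

The results closest to ours concern extragradient-type methods with adaptive steps. Liu and Yang [6] proved weak convergence for quasi-monotone, Lipschitz and sequentially weakly continuous operators. They assume that the dual problem is solvable and that only finitely many feasible zeros of the operator fail to solve it. Wang, Liu and Yang [13] weakened the continuity assumption and replaced finiteness by a separation condition. In finite dimensions, a dual solution and Lipschitz continuity already ensure that all cluster points of the extragradient sequence are solutions; see [1, Theorem 8].

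Our purpose is to simplify the proof of the theorem in [2]. **That theorem is false as stated, so it cannot be proved at full strength.** The iterates may be unbounded although a solution exists (Example 4.1), and on a compact set they may accumulate at every point of a circle (Example 4.2). We prove that, under the hypotheses of [2], unboundedness and an uncountable set of weak cluster points are the only ways in which the conclusion can fail (Corollary 3.5). Both are excluded if the dual problem is solvable and at most countably many solutions are not dual solutions, and then quasi-monotonicity suffices (Theorem 3.4).

The main simplification is in showing that weak cluster points are solutions. The proofs in [2, 6, 12, 13] perturb a test point by vectors of the form $\varepsilon_n Q(y_n)/\|Q(y_n)\|^2$. This requires an auxiliary sequence $\varepsilon_n$, a separate case for zeros of the operator $Q$, a lower bound on $\|Q(y_n)\|$, hypotheses on $Q$ outside the feasible set, and a passage from the dual problem back to the original one. Lemma 2.3 replaces all of this by one application of quasi-monotonicity at one fixed feasible point. To our knowledge, this argument and Example 4.2 are new. The other ingredients are classical. We credit them where they occur and include their proofs.

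## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The metric projection $P_C$ is nonexpansive. A point $p\in C$ equals $P_C(x-g)$ exactly when $\langle x-g-p,v-p\rangle\le0$ for all $v\in C$, that is, when

$$2\langle g,p-v\rangle\le\|x-v\|^2-\|p-v\|^2-\|x-p\|^2\qquad\forall v\in C. \tag{2.1}$$

A *weak cluster point* of a sequence is the weak limit of a subsequence. A bounded sequence has at least one, and converges weakly if it has only one. We write $(x,y)$ for an open segment. Finite sets, including the empty set, count as countable.

For $Q:C\to H$, the variational inequality $\mathrm{VI}(C,Q)$ and its dual have the solution sets

$$S=\{p\in C:\langle Q(p),v-p\rangle\ge0\ \ \forall v\in C\},\qquad S_D=\{p\in C:\langle Q(v),v-p\rangle\ge0\ \ \forall v\in C\}.$$

**Definition 2.1** On the set $C$, the mapping $Q$ is called

(a) *sequentially weakly continuous* if $y_n\rightharpoonup y$ in $C$ implies $Q(y_n)\rightharpoonup Q(y)$;

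(b) *pseudo-monotone* if $\langle Q(v),u-v\rangle\ge0$ implies $\langle Q(u),u-v\rangle\ge0$;

(c) *quasi-monotone* if $\langle Q(v),u-v\rangle>0$ implies $\langle Q(u),u-v\rangle\ge0$;

(d) *semistrictly quasi-monotone* if it is quasi-monotone and $\langle Q(v),u-v\rangle>0$ implies $\langle Q(z),u-v\rangle>0$ for some $z\in(\frac{u+v}2,u)$.

In (b)–(d), $u$ and $v$ range over $C$.

**Remark 2.2** By definition, a pseudo-monotone mapping is quasi-monotone and satisfies $S\subset S_D$.

The next lemma is the key step. The idea of testing at a nearby point of a segment goes back to Minty [7].

**Lemma 2.3** *Let $Q$ be quasi-monotone and sequentially weakly continuous on $C$. Suppose that $y_n\in C$, $y_n\rightharpoonup z$, and*

$$\liminf_{n\to\infty}\langle Q(y_n),v-y_n\rangle\ge0\qquad\forall v\in C. \tag{2.2}$$

*Then $z\in S$.*

*Proof* The set $C$ is weakly closed, so $z\in C$. Suppose that $\langle Q(z),v-z\rangle<0$ for some $v\in C$. Choose $w\in(z,v)$ so close to $z$ that $\langle Q(w),v-z\rangle<0$. Both $w-z$ and $v-w$ are positive multiples of $v-z$. Hence $\langle Q(w),y_n-w\rangle\to\langle Q(w),z-w\rangle>0$, and quasi-monotonicity gives $\langle Q(y_n),y_n-w\rangle\ge0$ for large $n$. For these $n$,

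$$\langle Q(y_n),v-y_n\rangle\le\langle Q(y_n),v-w\rangle\longrightarrow\langle Q(z),v-w\rangle<0,$$

contrary to (2.2). ∎

The following existence result is due to Daniilidis and Hadjisavvas [3]. It is needed only for Corollary 3.5, not for Theorem 3.4. In the spirit of [4], we replace the usual appeal to the Knaster–Kuratowski–Mazurkiewicz lemma by an induction.

**Proposition 2.4** *Let $Q$ be semistrictly quasi-monotone on $C$, and let $K\subset C$ be nonempty, bounded, closed and convex. Then some $p\in K$ satisfies $\langle Q(y),y-p\rangle\ge0$ for all $y\in K$.*

*Proof* Take $y_1,\dots,y_m\in K$ and put $g_i(x)=\langle Q(y_i),x-y_i\rangle$. Since $K$ is weakly compact, it suffices to find a point of $P=\operatorname{conv}\{y_1,\dots,y_m\}$ at which all $g_i\le0$. We use induction on $m$. For $m=1$, take $y_1$.

Let $m>1$, let $x$ minimize $\max_i g_i$ on $P$, and suppose that the minimum $\mu$ is positive. For each $j$, induction gives $p_j\in P$ with $g_i(p_j)\le0$ for all $i\ne j$. If $g_j(x)<\mu$, a short step from $x$ towards $p_j$ would lower the maximum. So $g_j(x)=\mu>0$ for all $j$, and by continuity the set

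$$U=\Big\{z=\sum_i t_iy_i:\ \sum_i t_i=1,\ \ t_i>0\text{ and }g_i(z)>0\text{ for all }i\Big\}$$

is nonempty. For $z\in U$, quasi-monotonicity gives $\langle Q(z),z-y_i\rangle\ge0$ for all $i$. The sum of these numbers with weights $t_i$ is zero, so each of them is zero.

Fix $u\in U$. All $z\in(y_1,u)$ near $u$ lie in $U$ and therefore satisfy $\langle Q(z),u-z\rangle=0$. But $\langle Q(y_1),u-y_1\rangle>0$, so repeated use of Definition 2.1(d) gives points $z_k\in(y_1,u)$ with $z_k\to u$ and $\langle Q(z_k),u-z_k\rangle>0$. This is a contradiction. ∎

## 3 Weak convergence theorem

From now on, $Q$ is $\zeta$-Lipschitz on $C$ for some $\zeta>0$.

**Algorithm 3.1** Choose $u^0\in C$ and step sizes $\lambda_\ell\in[a,b]$, where $0<a\le b<1/\zeta$. For $\ell=0,1,\dots$, compute

$$\bar u^\ell=P_C\big(u^\ell-\lambda_\ell Q(u^\ell)\big),\qquad u^{\ell+1}=P_C\big(u^\ell-\lambda_\ell Q(\bar u^\ell)\big).$$

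**Remark 3.2** In [2] the algorithm stops when $\bar u^\ell=u^\ell$. In that case $u^\ell\in S$ and the sequence above is constant from then on, so we omit the test.

The following estimate is Korpelevich's [5]. As in [8], we keep the comparison point arbitrary.

**Lemma 3.3** *For all $\ell$ and all $v\in C$, we have $\|u^{\ell+1}-\bar u^\ell\|\le\|u^\ell-\bar u^\ell\|$ and*

$$(1-b^2\zeta^2)\|u^\ell-\bar u^\ell\|^2+2\lambda_\ell\langle Q(\bar u^\ell),\bar u^\ell-v\rangle\le\|u^\ell-v\|^2-\|u^{\ell+1}-v\|^2. \tag{3.1}$$

*Proof* The first claim holds because $P_C$ is nonexpansive and $\lambda_\ell\zeta<1$. Write $u,\bar u,u^+,\lambda$ for $u^\ell,\bar u^\ell,u^{\ell+1},\lambda_\ell$. Then (3.1) is the sum of

$$\begin{aligned}
2\lambda\langle Q(\bar u),u^+-v\rangle&\le\|u-v\|^2-\|u^+-v\|^2-\|u-u^+\|^2,\\
2\lambda\langle Q(u),\bar u-u^+\rangle&\le\|u-u^+\|^2-\|\bar u-u^+\|^2-\|u-\bar u\|^2,\\
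2\lambda\langle Q(\bar u)-Q(u),\bar u-u^+\rangle&\le b^2\zeta^2\|u-\bar u\|^2+\|\bar u-u^+\|^2.
\end{aligned}$$

The first two lines are cases of (2.1). The third follows from $2\langle x,y\rangle\le\|x\|^2+\|y\|^2$ and the Lipschitz bound. ∎

**Theorem 3.4** *Let $Q$ be quasi-monotone, sequentially weakly continuous and $\zeta$-Lipschitz on $C$, and let $S_D\ne\emptyset$. Then the sequence $\{u^\ell\}$ of Algorithm 3.1 has the following properties.*

(i) *It is bounded, and all its weak cluster points lie in $S$.*

(ii) *Either it converges weakly, or it has uncountably many weak cluster points in $S\setminus S_D$.*

*In particular, if $S\setminus S_D$ is countable, then $\{u^\ell\}$ converges weakly to a solution of $\mathrm{VI}(C,Q)$.*

*Proof* (i) For $v\in S_D$, the inner product in (3.1) is nonnegative. So $\|u^\ell-v\|$ is nonincreasing and $\sum_\ell\|u^\ell-\bar u^\ell\|^2<\infty$. Thus $\{u^\ell\}$ is bounded, $u^\ell-\bar u^\ell\to0$, and, by the first claim of Lemma 3.3, $u^{\ell+1}-u^\ell\to0$.

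The right side of (3.1) therefore tends to $0$ for every $v\in C$. Since $\lambda_\ell\ge a$, the sequence $\{\bar u^\ell\}$ satisfies (2.2). It has the same weak cluster points as $\{u^\ell\}$, and by Lemma 2.3 they lie in $S$.

(ii) Suppose that $p\ne q$ are weak cluster points. Then the real sequence

$$t_\ell=2\langle u^\ell,p-q\rangle=\|u^\ell-q\|^2-\|u^\ell-p\|^2+\|p\|^2-\|q\|^2 \tag{3.2}$$

has two cluster values that differ by $2\|p-q\|^2$. If $p$ and $q$ both lay in $S_D$, the right side would converge. Hence at most one weak cluster point lies in $S_D$.

Moreover, $t_\ell$ crosses every number between these two values infinitely often, with steps tending to $0$. Each such number is thus a cluster value of $\{t_\ell\}$. By boundedness, it equals $2\langle z,p-q\rangle$ for some weak cluster point $z$ of $\{u^\ell\}$. So there are uncountably many weak cluster points, and all but at most one lie in $S\setminus S_D$. ∎

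Part (ii) combines Opial's uniqueness argument [9] with Ostrowski's observation [10] on sequences whose steps tend to zero. Vanishing steps serve the same purpose in [6, 13]. Passing to the scalar sequence (3.2) avoids the separating weak neighbourhoods constructed in [13].

We next return to the hypotheses of [2], which do not include $S_D\neq\emptyset$.

**Corollary 3.5** *Let $Q$ be semistrictly quasi-monotone, sequentially weakly continuous and $\zeta$-Lipschitz on $C$. If $\{u^\ell\}$ is bounded, as it is when $C$ is bounded, then* (i) *and* (ii) *of Theorem 3.4 hold. In particular, when $S\setminus S_D$ is countable, $\{u^\ell\}$ converges weakly to a solution if and only if it is bounded.*

*Proof* Since $\|\bar u^\ell-u^\ell\|\le b\|Q(u^\ell)\|$, the closed convex hull $K\subset C$ of the points $\bar u^\ell$ is bounded. Proposition 2.4 gives $v\in K$ with $\langle Q(\bar u^\ell),\bar u^\ell-v\rangle\ge0$ for all $\ell$. The proof of Theorem 3.4 used $S_D\ne\emptyset$ only to obtain one point $v\in C$ with this property, so (i) and (ii) follow. For the converse in the last assertion, recall that weakly convergent sequences are bounded. ∎

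**Remark 3.6** (a) By Remark 2.2, Theorem 3.4 contains the weak convergence theorem of [12] for solvable pseudo-monotone problems.

(b) Suppose that $Q$ is quasi-monotone and sequentially weakly continuous on all of $H$. Then $S\setminus S_D$ consists of zeros of $Q$, so the finiteness condition of [6] implies our countability condition. Indeed, let $z\in S$ with $Q(z)\ne0$, let $v\in C$, and put $v_t=v+tQ(z)$ for $t>0$. Then $\langle Q(z),v_t-z\rangle>0$, so $\langle Q(v_t),v_t-z\rangle\ge0$. Letting $t\to0$ shows that $z\in S_D$.

(c) The argument in [2] rests on two quoted assertions: that $S_D\ne\emptyset$ (Proposition 2.8 there), and that $\|u^\ell-p\|$ is nonincreasing for every $p\in S$ (Lemma 3.3 there). Example 4.1 refutes both. In any instance where both do hold, part (i) and (3.2) give weak convergence to a solution with no countability assumption. Our proof therefore covers every instance to which that argument applies.

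## 4 Two counterexamples

Both examples satisfy every hypothesis of [2, Theorem 3.4]: $Q$ is semistrictly quasi-monotone and sequentially weakly continuous on the whole space, and $\zeta$-Lipschitz on $C$. In both, convergence fails for every choice of step sizes allowed in Algorithm 3.1.

**Example 4.1** Let $H=C=\mathbb R$, $Q(u)=|u|$ and $\zeta=1$. If $Q(v)(u-v)>0$, then $u>v$, so $Q(z)(u-v)\ge0$ for all $z$, with equality only at $z=0$. Thus $Q$ is semistrictly quasi-monotone. Here $S=\{0\}$ and $S_D=\emptyset$. Starting from $u^0=-1$, we obtain

$$\bar u^\ell=(1+\lambda_\ell)u^\ell,\qquad u^{\ell+1}=(1+\lambda_\ell+\lambda_\ell^2)u^\ell,$$

so $u^\ell\to-\infty$. Hence the assumption $S_D\ne\emptyset$ in Theorem 3.4 cannot be dropped, or even replaced by $S\ne\emptyset$.

The second example is a rotation field that slows to rest on a circle. Planar fields with invariant circles are also used in [11] to test extragradient methods on nonmonotone problems.

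**Example 4.2** Identify $H=\mathbb R^2$ with $\mathbb C$, and put

$$C=\{u:|u|\le2\},\qquad \varphi(u)=\big||u|-1\big|,\qquad Q(u)=\varphi(u)\,iu,\qquad u^0=\tfrac43.$$

We show that every point of the unit circle is a cluster point of $\{u^\ell\}$.

*The hypotheses.* The mapping $Q$ is continuous on $H$. For $u,v\in C$,

$$|Q(u)-Q(v)|\le\varphi(u)|u-v|+|\varphi(u)-\varphi(v)|\,|v|\le3|u-v|,$$

so we take $\zeta=3$. For distinct $u,v\in H$ and any $z$ on the line through them, we have $\langle i(z-v),u-v\rangle=0$. Therefore

$$\langle Q(z),u-v\rangle=\varphi(z)\langle iv,u-v\rangle.$$

If this is positive at $z=v$, then it is nonnegative on the whole line. It vanishes only where the line meets the unit circle, hence at no more than two points. So $Q$ is semistrictly quasi-monotone on $H$. Also $0\in S_D$, because $\langle Q(u),u\rangle=0$ for all $u$.

*The iteration.* By (3.1) with $v=0$, we have $|u^\ell|\le\frac43$ and $u^\ell-\bar u^\ell\to0$. Since $\lambda_\ell|Q|<\frac23$ on $C$, both points projected in each step already lie in $C$. Put $\sigma_\ell=\lambda_\ell\varphi(u^\ell)$ and $\tau_\ell=\lambda_\ell\varphi(\bar u^\ell)$. These numbers lie in $[0,\frac13)$, and

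$$\bar u^\ell=(1-i\sigma_\ell)u^\ell,\qquad u^{\ell+1}=(1-\sigma_\ell\tau_\ell-i\tau_\ell)u^\ell. \tag{4.1}$$

*The radii.* The identity

$$|1-\sigma\tau-i\tau|^2=1-\sigma^2+(\tau-\sigma)^2+\sigma^2\tau^2$$

gives $|u^{\ell+1}|\ge\sqrt{1-\sigma_\ell^2}\,|u^\ell|\ge(1-\sigma_\ell^2)|u^\ell|$. Let $d_\ell=|u^\ell|-1$, so that $d_\ell\le d_0=\frac13$. If $d_\ell>0$, then $\sigma_\ell\le d_\ell/3$ and

$$d_{\ell+1}\ge d_\ell-\tfrac4{27}d_\ell^2\ge\frac{d_\ell}{1+d_\ell}.$$

By induction, $d_\ell\ge1/(\ell+3)$ for all $\ell$. Consequently

$$0<a\,d_\ell\le\sigma_\ell|u^\ell|=|u^\ell-\bar u^\ell|\longrightarrow0.$$

So the stopping test of [2] is never met, $|u^\ell|\to1$ and $|\bar u^\ell|\to1$. In particular, $\tau_\ell\to0$.

*The angles.* Since $|\bar u^\ell|\ge|u^\ell|>1$, we have $\tau_\ell\ge\sigma_\ell\ge a/(\ell+3)$. By (4.1), step $\ell$ turns the iterate clockwise through the angle

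$$\theta_\ell=\arctan\frac{\tau_\ell}{1-\sigma_\ell\tau_\ell}\ge\arctan\frac a{\ell+3}.$$

Thus $\theta_\ell\to0$ and $\sum_\ell\theta_\ell=\infty$. The iterates wind around the origin infinitely often, with angular steps tending to $0$ and radii tending to $1$. Every point of the unit circle is therefore a cluster point, and $\{u^\ell\}$ does not converge.

Hence the countability assumption in Theorem 3.4 cannot be dropped, even when $C$ is compact and $Q$ is semistrictly quasi-monotone. For an infinite-dimensional version, take the space $\mathbb C\oplus l_2$, the set $C\times\{0\}$ and the mapping $(u,w)\mapsto(Q(u),0)$.
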